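\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\M}{\mathbf{M}}\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\bs}{\boldsymbol{\sigma}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bchi}{\boldsymbol{\chi}}\newcommand{\bPi}{\boldsymbol{\Pi}}
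\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{Where on the regularization path is the $L_1-L_2$ problem hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares with the $L_1-L_2$ penalty is a popular nonconvex model for sparse recovery, and it is known to be NP-hard. In applications, however, the matrix is often well conditioned on sparse vectors, and the parameter $\lambda$ is tuned relative to the value $\lmax$ at which the Lasso solution vanishes. This paper determines which values of $\lambda$ remain hard for such data. We prove that for condition number at most $\kappa$, the problem is NP-hard, even to approximate, at every fixed ratio with $1/\kappa<\lambda/\lmax\le1$, and is solvable in polynomial time at every other fixed ratio. The same dichotomy holds for underdetermined systems under standard sparse eigenvalue and noise conditions. Below the hard window, the usual difference-of-convex algorithm converges linearly to the global minimizer at a dimension-free rate. We also find the order of the best achievable approximation error at the lower end of the window, and nearly matching bounds on the running time at its upper end.
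\end{abstract}

\section{Introduction}

A common way to recover a sparse vector from linear measurements is to penalize the least squares loss by a difference of norms \cite{ELX,YLHX,LY}. Given $\A\in\R^{m\times n}$, $\bb\in\R^m$, $\lambda>0$ and $\tau\in(0,1]$, one solves
\begin{equation}\label{UP}\tag{UP}
f^*:=\min_{\x\in\R^n} f(\x),\qquad f(\x):=\norm{\A\x-\bb}_2^2+\lambda(\norm{\x}_1-\tau\norm{\x}_2).
\end{equation}
The case $\tau=1$ is the $L_1-L_2$ regularization problem, and $\tau=0$ would be the Lasso. Ouyang and Yates \cite{OY} proved that \eqref{UP} with $\tau=1$ is NP-hard for each $\lambda>0$. One family of instances serves for all $\lambda\in(0,2)$. For $\lambda\ge2$ they rescale the data, and they note that this gives a weaker conclusion, since in practice the data are fixed before $\lambda$ is chosen.

The number $2$ in their proof has a meaning. The origin solves the Lasso exactly when $\lambda$ is at least
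\[
\lmax:=2\norm{\A^\top\bb}_\infty ,
\]
and their instances have $\lmax=2$. We assume $\lmax>0$, as otherwise the origin solves \eqref{UP}, and measure the position on the regularization path by the scale-free ratio $\theta:=\lambda/\lmax$. The first construction in \cite{OY} covers $\theta\in(0,1)$, and the rescaled one always has $\theta=1/2$. Neither controls the conditioning of $\A$. This raises the question that we answer here: \emph{if the matrix is well conditioned, which part of the regularization path is hard?}

We use a notion of conditioning that allows $m\ll n$. For $\kappa\ge1$, call an instance \emph{$\kappa$-conditioned} if there are an integer $s\ge1$, a vector $\bar\x$ with $\norm{\bar\x}_0\le s$, and a number $\alpha>0$ such that
\begin{gather}
\alpha\norm{\z}_2^2\le\norm{\A\z}_2^2\le\kappa\alpha\norm{\z}_2^2\quad\text{whenever }\norm{\z}_0\le N:=\lceil256\kappa s\rceil,\label{eq:src}\\
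4\norm{\A^\top(\bb-\A\bar\x)}_\infty\le\lambda.\label{eq:noise}
\end{gather}
These are the familiar sparse eigenvalue and noise conditions from the theory of the Lasso \cite{ZH,BRT}. A restricted isometry constant $\delta$ of order $N$ gives \eqref{eq:src} whenever $(1+\delta)/(1-\delta)\le\kappa$. Also, \emph{every} instance with $\cond(\A^\top\A)\le\kappa$ is $\kappa$-conditioned: take $s=n$ and let $\bar\x$ be the least squares solution. Our algorithms are not given $s$, $\bar\x$ or $\alpha$.

The known positive results leave our question open. For orthonormal columns, Lou and Yan \cite{LY} solve \eqref{UP} in closed form. For general matrices, the difference-of-convex algorithm (DCA) of \cite{YLHX} has stationary limit points, and Wen, Chen and Pong \cite{WCP} show that a proximal variant converges to a stationary point when $\theta<1/2$. Hu, Wang and Yang \cite{HWY} recently pointed out the lack of guarantees of convergence to a global minimum. Under a restricted isometry assumption, they show that two thresholding methods approach the true signal up to a tolerance, which is a different goal from minimizing \eqref{UP}. For separable penalties with bounded negative curvature, uniqueness of stationary points can be derived from restricted strong convexity \cite{LW}. That theory does not apply here, because $-\norm{\x}_2$ is not separable and its curvature is unbounded near the origin.

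\subsection{Our Contributions}

Call $\x$ an \emph{$\varepsilon$-solution} if $f(\x)-f^*\le\varepsilon(f(\zero)-f^*)$. Thus error is measured against the best possible improvement over the origin. Since minimizers can be irrational, \emph{solvable in polynomial time} means that an $\varepsilon$-solution can be found in time polynomial in the input length $L$ and in $\log(1/\varepsilon)$. In complexity statements, all data and parameters are rational.

Fix $\kappa\ge1$, $\tau\in(0,1]$ and $\theta>0$. We prove that on $\kappa$-conditioned instances with $\lambda=\theta\lmax$, problem \eqref{UP} is NP-hard if
\begin{equation}\label{eq:window}
\theta_*:=\frac{1}{1+\tau(\kappa-1)}<\theta\le1,
\end{equation}
and is solvable in polynomial time otherwise (Theorems \ref{thm:hard}, \ref{thm:convex} and \ref{thm:above}). For $\tau=1$, the hard window is $\lmax/\kappa<\lambda\le\lmax$. It is nonempty for every $\kappa>1$, so no positive bound on a restricted isometry constant makes the whole path tractable. The hardness holds for a constant $\varepsilon$, with unit columns and noiseless data.

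We also describe the behavior on each side of the two endpoints. For $\theta<\theta_*$ there is only one nonzero stationary point, and DCA converges to it linearly (Theorem \ref{thm:dca}). Inside the window, for fixed $\kappa$ and $\tau$, the best error achievable in polynomial time is of order $(\theta-\theta_*)^2$ unless $\mathrm P=\mathrm{NP}$ (Theorems \ref{thm:hard} and \ref{thm:convex}). As $\theta$ decreases to $1$, the time needed for matrices with $\cond(\A^\top\A)\le\kappa$, where $\kappa>1$, is $\exp((\theta-1)^{-2+o(1)})$ times a polynomial of fixed degree. Here the lower bound assumes the exponential time hypothesis, ETH (Theorems \ref{thm:above} and \ref{thm:eth}).

\subsection{Notation}

Vectors and matrices are set in bold, $\one$ is an all-ones vector, and $\e_1$ is the first coordinate vector. We write $\x_J$ and $\A_J$ for the entries and columns indexed by $J$. The operations $|\x|$, $\x_+$ and $\x_-$ act entrywise, with $\x=\x_+-\x_-$. Let $\Q:=\A^\top\A$ and $\bc:=\A^\top\bb$.

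For $a,a'>0$, replacing $(\A,\bb,\lambda)$ by $(a\A,a'\bb,aa'\lambda)$ only rescales $\x$ and $f$. It preserves $\theta$, $\kappa$-conditioning and relative errors. After also permuting and negating columns, we may assume in the analysis that $\alpha=1$ and $c_1=\norm{\bc}_\infty=1$. An algorithm need not perform this normalization; any column norm determines $\alpha$ within a factor $\kappa$, which is enough for choosing working precisions. Then $\lambda=2\theta$, and with $\nu:=\tau\theta$,
\[
F(\x):=f(\x)-f(\zero)=\x^\top\Q\x-2\bc^\top\x+2\theta\norm{\x}_1-2\nu\norm{\x}_2 .
\]
Let $F^*:=\inf F$ and $g:=1-\theta+\nu$. Evaluating $F$ at $(g/\kappa)\e_1$ gives
\begin{equation}\label{eq:gain}
F^*\le-g^2/\kappa\qquad\text{if }g>0.
\end{equation}
For $\theta\le1$ we have $\nu\le\tau\le g\le1$, and we define
\[
q:=\kappa\nu/g,\qquad\text{so that}\qquad q\le\kappa\theta\quad\text{and}\quad q-1=(\theta/\theta_*-1)/g .
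\]
In particular, $q-1$ has the sign of $\theta-\theta_*$. When $\tau=1$, simply $g=1$ and $q=\kappa\theta$.

\section{NP-Hardness when $\theta\in(\theta_*,1]$}\label{sec:hard}

In this section, we prove hardness throughout the window \eqref{eq:window}. The idea is to set $c_j=\theta$ for all $j\ge2$. On these coordinates the linear term cancels the $L_1$ penalty over the nonnegative orthant, which leaves a problem of the form
\[
\pi(\B):=\min\{\y^\top\B\y:\ \y\ge\zero,\ \norm{\y}_2=1\}.
\]
Constant-gap hardness of such problems is due to Bassirian, Fefferman and Marwaha \cite{BFM}, in the language of quantum proofs. We need a version with constant diagonal, so we give a short proof modeled on their density and validity tests.

We start from the following standard fact. There are constants $D$ and $\zeta_0>0$ such that it is NP-hard to estimate, within $\zeta_0\ell$, the size of a maximum cut of an $\ell$-vertex loopless multigraph with maximum degree at most $D$. Moreover, under ETH this cannot be done in time $2^{O(\ell^{1-\gamma})}$ for any $\gamma>0$. This follows from sparsification \cite{IPZ}, the nearly linear size PCP theorem \cite{Dinur}, and the linear size reductions of \cite{PY}.

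\begin{proposition}\label{prop:gap}
There is an absolute rational constant $\zeta\in(0,1)$ with the following property. From such a graph one can construct in polynomial time a rational $2\ell\times2\ell$ matrix $\B$, with $\zero\preceq\B\preceq\I$ and equal diagonal entries, such that an estimate of $\pi(\B)$ within $\zeta$ yields an estimate of the maximum cut within $\zeta_0\ell$.
\end{proposition}

\begin{proof}
Let $\W$ be the adjacency matrix divided by $D$, so $\zero\preceq\I+\W\preceq2\I$. If the graph has $E$ edges and maximum cut $C\ge E/2$, then
\[
\omega:=\min_{\bchi\in\{\pm1\}^\ell}\frac{\bchi^\top(\I+\W)\bchi}{\ell}=1+\frac{2(E-2C)}{D\ell}\le1 .
\]
For $\y=(\y',\y'')\in\R^\ell\times\R^\ell$, put $\bt=\y'+\y''$ and $\z=\y'-\y''$, and let $\bar t$ be the mean of the entries of $\bt$. For an integer $K\ge1$, consider the quadratic form
\[
\psi(\y):=K^2\norm{\bt-\bar t\one}_2^2+K^2(\norm{\bt}_2^2-\norm{\z}_2^2)+\z^\top(\I+\W)\z .
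\]
We claim that its minimum over nonnegative unit vectors lies in $[\omega-20/K,\omega]$. The upper bound follows by taking $\y=(\bchi_+,\bchi_-)/\sqrt\ell$.

At a minimizer we have $|\z|\le\bt$, so the three terms of $\psi$ are nonnegative, and each is at most $1$. Hence
\[
\norm{\bt-\bar t\one}_2\le1/K,\qquad \norm{\bt-|\z|}_2^2\le\norm{\bt}_2^2-\norm{\z}_2^2\le1/K^2 .
\]
Since $\norm{\bt}_2^2+\norm{\z}_2^2=2$, also $1-1/K\le\norm{\z}_2\le1$. It follows that $\norm{|\z|-\bar t\one}_2\le2/K$ and $|\bar t\sqrt\ell-1|\le3/K$. Therefore $\norm{\z-\bchi/\sqrt\ell}_2\le5/K$ for a sign vector $\bchi$ of $\z$. This gives $\z^\top(\I+\W)\z\ge\omega-20/K$, as claimed.

We have $|\psi(\y)|\le8K^2\norm{\y}_2^2$ for all $\y$, and $\psi$ equals $K^2(1-1/\ell)+1$ at every coordinate vector. Define $\B$ by $\y^\top\B\y=\frac12\norm{\y}_2^2+\psi(\y)/(16K^2)$. An estimate of $\pi(\B)$ within $\zeta$ determines $C$ within $(16K^2\zeta+20/K)D\ell/4$. It remains to choose $K$ large and then $\zeta$ small.
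\end{proof}

We now embed $\B$ in \eqref{UP}. Suppose that $\theta_*<\theta\le1$, so $1<q\le\kappa\theta\le\kappa$. Set
\[
\delta:=\frac{q-1}{4\kappa}\le\frac\theta4,\qquad R:=\Big\lceil\frac{2q}{q-1}\Big\rceil,\qquad \bPi:=\frac1R\one\one^\top\in\R^{R\times R},\qquad \bP:=\I_{2\ell}\otimes\bPi,
\]
and let
\[
\bH:=\kappa(\I-\bP)+(\I+\delta\B)\otimes\bPi=\kappa\I-(\kappa-1)\bP+\delta\,\B\otimes\bPi .
\]
The eigenvalues of $\bH$ lie in $[1,\kappa]$. Its diagonal entries have a common value $d\in[1,\kappa]$, and $d\ge\kappa(1-1/R)$. Our instance has
\begin{equation}\label{eq:instance}
\Q=\diag(d,\bH),\qquad \bc=(1,\theta,\dots,\theta)^\top .
\end{equation}
The $R$-fold replication serves only to make all columns equally long.

\begin{lemma}\label{lem:value}
For the instance \eqref{eq:instance}, every minimizer of $F$ has Euclidean norm at most $2$, and
\[
-g^2\le F^*=-V(1+\delta\pi(\B)),\qquad\text{where }V(h):=\frac{(1-\theta)^2}{d-h}+\frac{\nu^2}{h}.
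\]
Moreover, $-V'(h)\ge g^2(q-1)/(4\kappa^4)$ for all $h\in[1,1+\delta]$.
\end{lemma}

\begin{proof}
Writing $\x=(x_1,\y)$, we have
\[
F(\x)=dx_1^2-2x_1+2\theta|x_1|+\y^\top\bH\y+4\theta\norm{\y_-}_1-2\nu\norm{\x}_2\ge\norm{\x}_2^2-2g\norm{\x}_2 .
\]
Thus minimizers exist, they have norm at most $2g\le2$, and $F^*\ge-g^2$. Since $\y_+^\top\y_-=0$ and $\bP$ has nonnegative entries, replacing $\y$ by $|\y|$ at a minimizer changes $F$ by
\[
4\y_+^\top\bH\y_--4\theta\norm{\y_-}_1\le(8\delta-4\theta)\norm{\y_-}_1\le0 .
\]
Replacing $x_1$ by $|x_1|$ does not increase $F$ either. So we may restrict to $\x\ge\zero$.

For $\y\ge\zero$ we have $\bP\y=\bar\y\otimes\one$ with $\bar\y\ge\zero$, and
\[
\y^\top\bH\y=\kappa\norm{\y-\bP\y}_2^2+R\,\bar\y^\top(\I+\delta\B)\bar\y .
\]
As $\kappa\ge1+\delta$, this shows $\pi(\bH)=1+\delta\pi(\B)$. Optimizing the direction of $\y$ and putting $\rho=\norm{\x}_2$ and $h=\pi(\bH)$, we obtain
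\begin{equation}\label{eq:2d}
F^*=\min_{0\le x_1\le\rho}\ (d-h)x_1^2-2(1-\theta)x_1+h\rho^2-2\nu\rho .
\end{equation}
Let $h_*:=d\nu/g=qd/\kappa$. Then $(1+q)/2\le h_*\le d$ by the choice of $R$. Every $h\in[1,1+\delta]$ therefore satisfies $d-h\ge h_*-h\ge(q-1)/4$, and
\[
\frac\nu h-\frac{1-\theta}{d-h}=\frac{g(h_*-h)}{h(d-h)}\ge\frac{g(q-1)}{4\kappa^2}>0 .
\]
Hence the unconstrained minimizer $x_1=(1-\theta)/(d-h)$, $\rho=\nu/h$ is feasible in \eqref{eq:2d}, and its value is $-V(h)$. Finally, $-V'(h)$ is the product of the last displayed difference and $\nu/h+(1-\theta)/(d-h)$. The latter is at least $g/\kappa^2$, because $\nu>g/\kappa$ and $h\le\kappa$.
\end{proof}

The optimal value thus determines $\pi(\B)$ in a stable way, and hardness follows.

\begin{theorem}\label{thm:hard}
Fix $\kappa$, $\tau$ and $\theta$ with $\theta_*<\theta\le1$, and let $\varepsilon_0:=\zeta(q-1)^2/(80\kappa^5)$. It is NP-hard to find an $\varepsilon_0$-solution of \eqref{UP} with $\lambda=\theta\lmax$, even if $\cond(\A^\top\A)\le\kappa$, all columns of $\A$ have unit norm, and $\bb$ is in the range of $\A$.
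\end{theorem}

\begin{proof}
We first realize \eqref{eq:instance} by rational data. Symmetric Gaussian elimination writes $\Q/d$ as a sum of matrices $r_i\w_i\w_i^\top$ with $\w_i$ and $r_i>0$ rational. A positive rational $a/a'=aa'/(a')^2$ is a sum of polynomially many rational squares, by the base $4$ expansion of $aa'$. So in polynomial time we obtain a rational $\A$ with $\A^\top\A=\Q/d$. Its columns have unit norm. Put $\bb=d\A\Q^{-1}\bc$ and $\lambda=2\theta$. Then $\A^\top\bb=\bc$, $\lmax=2$, and $f(d\x)-f(\zero)=dF(\x)$.

By Lemma \ref{lem:value}, evaluating the objective at an $\varepsilon_0$-solution gives a rational estimate of $V(h)$ within $2\varepsilon_0g^2$, where $h=1+\delta\pi(\B)$. Bisection finds $\hat h\in[1,1+\delta]$ with $V(\hat h)$ within $3\varepsilon_0g^2$ of this estimate. The bound on $V'$ then gives
\[
\Big|\frac{\hat h-1}{\delta}-\pi(\B)\Big|\le\frac{20\varepsilon_0\kappa^4}{\delta(q-1)}=\zeta .
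\]
Proposition \ref{prop:gap} completes the reduction.
\end{proof}

Since these instances have nonnegative minimizers, the theorem remains true if the constraint $\x\ge\zero$ is added.

It also remains true for $\kappa$-conditioned instances with $m\le n^\gamma$, for any fixed $\gamma>0$. Indeed, replace $(\A,\bb)$ by $(\diag(\A,\A'),(\bb,\zero))$. Setting the new variables to zero never increases the objective, so it suffices to find a wide $\A'$ whose sparse eigenvalues of order $N$ lie in $[1/d,\kappa/d]$, where $s$ is the original number of columns. This interval contains a neighborhood of $1$ that does not depend on the graph. Following DeVore \cite{DeVore}, take as columns the normalized indicator vectors of the graphs of all polynomials of degree at most $j$ over a field of order $p$, a power of $4$. This rational $p^2\times p^{j+1}$ matrix has unit columns with inner products at most $j/p$. By Gershgorin's theorem, a large constant $j$ and a polynomially large $p$ suffice.

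\section{Polynomial-Time Solvability when $\theta\notin(\theta_*,1]$}

In this section, we show that the window \eqref{eq:window} cannot be enlarged. Throughout, the instance is $\kappa$-conditioned. For $\norm{\bv}_2\le\nu$, consider the perturbed Lasso objective
\[
\Phi_{\bv}(\x):=\x^\top\Q\x-2(\bc+\bv)^\top\x+2\theta\norm{\x}_1 .
\]
We have $F(\x)\le\Phi_{\bv}(\x)$, with equality if $\bv=\nu\x/\norm{\x}_2$ or $\x=\zero$. A point $\x$ minimizes $\Phi_{\bv}$ exactly when $(\bc+\bv-\Q\x)/\theta\in\partial\norm{\x}_1$. In that case,
\begin{equation}\label{eq:growth}
\Phi_{\bv}(\x)=-\norm{\A\x}_2^2,\qquad \Phi_{\bv}(\y)\ge\Phi_{\bv}(\x)+\norm{\A(\y-\x)}_2^2\quad\text{for all }\y .
\end{equation}

We first establish that minimizers exist and are sparse, and that one Lasso solution locates all but boundedly many of their nonzero entries. Parts (a) and (b) below adapt standard Lasso arguments \cite{ZH,BRT}. Part (c) is in the spirit of safe screening \cite{EVR}.

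\begin{proposition}\label{prop:screen}
Let $\norm{\bv}_2\le\nu$.
\begin{enumerate}
\item[(a)] The function $\Phi_{\bv}$ has a unique minimizer $T(\bv)$, and $\norm{T(\bv)}_0\le64\kappa s$. The function $F$ has a minimizer. Each minimizer $\x$ of $F$ equals $T(\nu\x/\norm{\x}_2)$, or $T(\zero)$ if $\x=\zero$.
\item[(b)] Let $\bs^0:=(\bc-\Q T(\zero))/\theta$. At most $144\kappa s$ indices $j$ satisfy $|\sigma^0_j|>3/4$.
\item[(c)] For $\eta\in(0,1)$, at most $4\kappa\tau^2/\eta^2$ indices $j$ in the support of $T(\bv)$ satisfy $|\sigma^0_j|\le1-\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Split a vector $\w$ into blocks of $N$ entries in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\norm{\w}_1/\sqrt N$. Applying \eqref{eq:src} to each block gives
\begin{equation}\label{eq:shell}
\norm{\w}_2\le\norm{\A\w}_2+\frac{(1+\sqrt\kappa)\norm{\w}_1}{\sqrt N}\le\norm{\A\w}_2+\frac{\norm{\w}_1}{8\sqrt s}.
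\end{equation}
Let $\bxi:=\bc-\Q\bar\x$, so $\norm{\bxi}_\infty\le\theta/2$ by \eqref{eq:noise}. For $\x=\bar\x+\w$ we have $\norm{\x}_1-\norm{\bar\x}_1\ge\norm{\w}_1-2\sqrt s\norm{\w}_2$. Hence $F(\x)-F(\bar\x)$ and $\Phi_{\bv}(\x)-\Phi_{\bv}(\bar\x)$ are both at least
\[
\norm{\A\w}_2^2+\theta\norm{\w}_1-6\theta\sqrt s\norm{\w}_2\ge\norm{\A\w}_2^2-6\theta\sqrt s\norm{\A\w}_2+\tfrac\theta4\norm{\w}_1 .
\]
So both functions are coercive and have minimizers.

Let $\x=\bar\x+\w$ minimize $\Phi_{\bv}$. Then $\theta\bs=\bxi+\bv-\Q\w$ for some $\bs\in\partial\norm{\x}_1$. Using $\bs^\top\w\ge\norm{\x}_1-\norm{\bar\x}_1$ and \eqref{eq:shell}, we get
\[
\norm{\A\w}_2^2=\w^\top(\bxi+\bv-\theta\bs)\le3\theta\sqrt s\norm{\w}_2-\tfrac\theta2\norm{\w}_1\le3\theta\sqrt s\norm{\A\w}_2 .
\]
Thus $\norm{\A\w}_2\le3\theta\sqrt s$. For every $J$ with $|J|\le N$, it follows that
\[
\norm{(\theta\bs-\bxi)_J}_2\le\norm{\bv}_2+3\theta\sqrt{\kappa s}.
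\]
If $J$ lies in the support of $\x$, the left side is at least $\frac\theta2\sqrt{|J|}$, so $|J|\le64\kappa s$. If $\bv=\zero$ and $|\sigma_j|>3/4$ on $J$, it is at least $\frac\theta4\sqrt{|J|}$, so $|J|\le144\kappa s$. Both bounds are below $N$, so neither of the two index sets has a subset of size $N$, and the bounds apply to the full sets.

Two minimizers of $\Phi_{\bv}$ differ in at most $N$ entries, so they coincide by \eqref{eq:growth} and \eqref{eq:src}. A minimizer of $F$ also minimizes any $\Phi_{\bv}$ that agrees with $F$ at that point. This proves (a) and (b).

For (c), let $\z=T(\bv)-T(\zero)$. Adding the inequalities \eqref{eq:growth} for $\bv$ and for $\zero$ gives $\norm{\A\z}_2^2\le\bv^\top\z\le\nu\norm{\A\z}_2$. Let $J$ be the set in (c), so $|J|\le N$. Since $\theta(\bs-\bs^0)=\bv-\Q\z$, we obtain $\theta\eta\sqrt{|J|}\le\nu+\sqrt\kappa\,\nu\le2\tau\theta\sqrt\kappa$.
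\end{proof}

\subsection{Global convergence of DCA when $\theta<\theta_*$}

The DCA of \cite{YLHX}, started at the origin, is the iteration
\[
\bv^0=\zero,\qquad \x^{k+1}=T(\bv^k),\qquad \bv^{k+1}=\nu\x^{k+1}/\norm{\x^{k+1}}_2 .
\]
A nonzero point $\x$ is stationary for $F$ exactly when $\x=T(\nu\x/\norm{\x}_2)$. The next lemma shows that points of small norm are far from stationary, whereas at points of large norm the loss outweighs the concavity of the penalty.

\begin{lemma}\label{lem:key}
Suppose that $\norm{\bv}_2\le\nu$ and $\x=T(\bv)\ne\zero$. Let $\rho=\norm{\x}_2$ and $\p=\bv-\nu\x/\rho$. Then
\begin{equation}\label{eq:small}
\norm{\p}_2\ge g-\kappa\max\{\rho,\nu\},
\end{equation}
and every $\y$ with $\norm{\y}_0\le64\kappa s$ satisfies
\begin{equation}\label{eq:large}
F(\y)\ge F(\x)+2\p^\top(\y-\x)+(1-\nu/\rho)\norm{\y-\x}_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\p=\Q\x-\bc+\theta\bs-\nu\x/\rho$ with $\bs\in\partial\norm{\x}_1$. The principal submatrix of $\Q-\I$ indexed by $1$ and the support of $\x$ has norm at most $\kappa-1$. Hence $(\Q\x)_1\le x_1+(\kappa-1)\rho$, and
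\[
-p_1\ge1-\theta\sigma_1+(\nu-\rho)\frac{x_1}{\rho}-(\kappa-1)\rho .
\]
If $\rho\ge\nu$, the right side is at least $1-\theta+\nu-\kappa\rho=g-\kappa\rho$. If $\rho<\nu$ and $x_1\ge0$, it is at least $1-\theta-(\kappa-1)\nu=g-\kappa\nu$. If $\rho<\nu$ and $x_1<0$, then $\sigma_1=-1$, and it is at least $1+\theta-\kappa\nu\ge g-\kappa\nu$. This proves \eqref{eq:small}.

By \eqref{eq:growth} and \eqref{eq:src},
\[
F(\y)-F(\x)\ge\norm{\y-\x}_2^2+2\bv^\top(\y-\x)-2\nu(\norm{\y}_2-\rho).
\]
Now \eqref{eq:large} follows from $2\rho(\norm{\y}_2-\rho)\le\norm{\y}_2^2-\rho^2=2\x^\top(\y-\x)+\norm{\y-\x}_2^2$.
\end{proof}

\begin{theorem}\label{thm:dca}
Suppose that $\theta<\theta_*$. Then \eqref{UP} has exactly one nonzero stationary point $\x^*$, and it is the unique global minimizer. The DCA iterates converge linearly to $\x^*$. For every $k\ge1$, the iterate $\x^k$ is a $(1+\beta)^{1-k}$-solution, where
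\[
\beta:=\frac{(1-\theta)(1-q)^2}{4\kappa}>0 .
\]
\end{theorem}

\begin{proof}
Here $\theta<1$ and $q<1$. Global minimizers are nonzero by \eqref{eq:gain}, and they are stationary. At any nonzero stationary point $\x^*$, Lemma \ref{lem:key} applies with $\p=\zero$. Since $g/\kappa=\nu/q>\nu$, inequality \eqref{eq:small} forces $\norm{\x^*}_2\ge\nu/q$. Then \eqref{eq:large} gives
\begin{equation}\label{eq:qg}
F(\y)\ge F(\x^*)+(1-q)\norm{\y-\x^*}_2^2\qquad\text{whenever }\norm{\y}_0\le64\kappa s .
\end{equation}
All nonzero stationary points are this sparse, so applying \eqref{eq:qg} to two of them in both orders shows that they coincide.

As long as the iterates are nonzero,
\[
F(\x^{k+1})\le\Phi_{\bv^k}(\x^{k+1})\le F(\x^k)\le\Phi_{\bv^{k-1}}(\x^k)\qquad(k\ge1).
\]
Comparison with multiples of $\e_1$ gives $\Phi_{\zero}(\x^1)\le-(1-\theta)^2/\kappa$. By induction and \eqref{eq:growth}, $\norm{\A\x^k}_2^2\ge(1-\theta)^2/\kappa$ for all $k\ge1$. Hence $\norm{\x^k}_2\ge(1-\theta)/\kappa$, and the iteration is well defined.

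The gaps $\Delta_k:=F(\x^k)-F^*$ are nonincreasing, and $\Delta_1\le-F^*$. Also $\Delta_1\le\nu^2$, because \eqref{eq:growth} and the triangle inequality give
\[
F(\x^*)\ge F(\x^1)+\norm{\x^*-\x^1}_2^2-2\nu\norm{\x^*-\x^1}_2 .
\]

Fix $k\ge1$ and apply Lemma \ref{lem:key} to $\x^{k+1}=T(\bv^k)$, so $\p=\bv^k-\bv^{k+1}$. Let $\bar\rho:=(\nu+\nu/q)/2$. If $\rho\ge\bar\rho$, then $1-\nu/\rho\ge(1-q)/2$, and \eqref{eq:large} with $\y=\x^*$ yields $\Delta_{k+1}\le2\norm{\p}_2^2/(1-q)$. If $\rho<\bar\rho$, then \eqref{eq:small} yields $\norm{\p}_2\ge g(1-q)/2\ge\nu(1-q)/2$. In both cases $\norm{\p}_2^2\ge(1-q)^2\Delta_{k+1}/4$. Since $\bv^k$ and $\bv^{k+1}$ both have norm $\nu\le1$,
\[
\Delta_k-\Delta_{k+1}\ge\Phi_{\bv^k}(\x^{k+1})-F(\x^{k+1})=\frac\rho\nu\norm{\p}_2^2\ge\beta\Delta_{k+1}.
\]
This proves the rate, and \eqref{eq:qg} transfers it to the iterates.
\end{proof}

For example, take $\tau=1$ and $\bb=\A\bar\x+\e$ with $\bar\x$ and $\A$ as in \eqref{eq:src}. Then DCA converges to the global minimizer whenever $4\norm{\A^\top\e}_\infty\le\lambda<\lmax/\kappa$. No lower bound on the smallest nonzero entry of $\bar\x$ is needed.

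\subsection{A convex relaxation that is exact when $\theta\le\theta_*$}

Theorem \ref{thm:dca} counts exact Lasso solves and excludes the endpoint $\theta_*$. We next give a method of polynomial bit complexity that covers the endpoint, and whose error inside the window matches Theorem \ref{thm:hard}. As with the hidden convexity of the trust region subproblem \cite{BT}, we shift the quadratic form by its least eigenvalue. Let
\[
G(\x):=\x^\top(\Q-\I)\x-2\bc^\top\x+2\theta\norm{\x}_1+(\norm{\x}_2-\nu)_+^2-\nu^2 .
\]
Then $F(\x)=G(\x)+(\nu-\norm{\x}_2)_+^2$, and $G$ is convex if $\Q\succeq\I$. For $\theta\le1$, define
\[
r:=\begin{cases}\nu,&q\le1,\\ (1-\theta)/(\kappa-1),&q>1,\end{cases}\qquad
\varepsilon_1:=\begin{cases}0,&q\le1,\\ \kappa(q-1)^2/(\kappa-1)^2,&q>1.\end{cases}
\]

\begin{lemma}\label{lem:round}
Suppose that $\theta\le1$ and $\I\preceq\Q\preceq\kappa\I$. Given $\x$, let $\hat\x=\x+t_0\e_1$, where $t_0\ge0$ is the least number for which $\norm{\hat\x}_2\ge r$. Then $F(\hat\x)\le G(\x)+\varepsilon_1|F^*|$.
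\end{lemma}

\begin{proof}
In both cases $r\le\nu$ and $(\kappa-1)r\le1-\theta$. For $0\le t<t_0$, the point $\x+t\e_1$ has norm less than $r$. The right derivative of $G(\x+t\e_1)$ is therefore at most $2((\kappa-1)r-1+\theta)\le0$. So $G(\hat\x)\le G(\x)$, and $F(\hat\x)\le G(\x)+(\nu-r)^2$. The last term vanishes if $q\le1$. Otherwise it equals $g^2(q-1)^2/(\kappa-1)^2$, which is at most $\varepsilon_1|F^*|$ by \eqref{eq:gain}.
\end{proof}

\begin{theorem}\label{thm:convex}
Fix $\kappa$, $\tau$ and $\theta\le1$. An $(\varepsilon_1+\varepsilon)$-solution of a $\kappa$-conditioned instance can be found in time polynomial in $L$ and $\log(1/\varepsilon)$. In particular, \eqref{UP} is solvable in polynomial time when $\theta\le\theta_*$.
\end{theorem}

\begin{proof}
First suppose that $\cond(\A^\top\A)\le\kappa$. Take $\alpha$ to be the least eigenvalue of $\A^\top\A$, which can be computed to polynomially many bits in polynomial time. In normalized units, $F(\x)\le0$ implies $\norm{\x}_2^2\le2\bc^\top\x$, so the minimizers of $F$ lie in the ball of radius $2\sqrt n$. The minimum of $G$ over this ball is thus at most $F^*$. The function $G$ is convex and can be evaluated to any precision. So the ellipsoid method \cite{GLS} finds, in polynomial time, a point $\x$ with $G(\x)\le F^*+\varepsilon g^2/(2\kappa)$. By Lemma \ref{lem:round} and \eqref{eq:gain}, a rational approximation of $\hat\x$ with polynomially many bits is an $(\varepsilon_1+\varepsilon)$-solution.

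In general, compute the Lasso solution $T(\zero)$ exactly by convex quadratic programming \cite{KTK}, and let $J_0:=\{1\}\cup\{j:|\sigma^0_j|>3/4\}$. Enumerate the $n^{O(\kappa)}$ sets $J$ obtained by adding at most $64\kappa$ indices to $J_0$. By Proposition \ref{prop:screen}(b), $|J|\le1+144\kappa s+64\kappa\le N$. Hence each instance $(\A_J,\bb,\lambda)$ has $\cond(\A_J^\top\A_J)\le\kappa$. It has the same $\lmax$ because $1\in J$. By Proposition \ref{prop:screen}(c) with $\eta=1/4$, some $J$ contains the support of a global minimizer. Apply the first part to each $J$ with $\varepsilon/2$, and return the best point found, comparing objective values to sufficient precision.
\end{proof}

\subsection{Complexity when $\theta>1$}

Above $\lmax$ the Lasso solution is zero, but the solution of \eqref{UP} need not be. For $\tau=1$ it never is, by \eqref{eq:gain}. Let $\eta:=1-1/\theta$. Since $T(\zero)=\zero$, we have $\norm{\bs^0}_\infty=1-\eta$, and Proposition \ref{prop:screen}(c) shows that every minimizer $\x$ satisfies
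\begin{equation}\label{eq:k}
\norm{\x}_0\le k:=\lfloor4\kappa/\eta^2\rfloor .
\end{equation}
This already permits enumeration in time $n^{O(k)}$. The second-order optimality condition allows a much shorter search. Define the \emph{correlation graph} on the columns by joining distinct $i$ and $j$ when $|Q_{ij}|\ge(4\eta^2/\kappa)\sqrt{Q_{ii}Q_{jj}}$.

\begin{lemma}\label{lem:connected}
If $\theta>1$, the support of any nonzero minimizer of \eqref{UP} induces a connected subgraph of the correlation graph.
\end{lemma}

\begin{proof}
Restrict all vectors and matrices to the support of the minimizer $\x$, and negate columns so that $\x>\zero$. Let $\rho=\norm{\x}_2$ and $\M=\Q-(\nu/\rho)\I$. The first- and second-order necessary conditions give
\[
\M\x=\bc-\theta\one\le-\eta\theta\one,\qquad \z^\top\M\z\ge0\quad\text{whenever }\z^\top\x=0 .
\]
Multiplying the first by $\x^\top$ yields $\eta\theta\norm{\x}_1\le\nu\rho-\rho^2\le\theta^2/4$, so $4\eta^2\norm{\x}_1\le\eta\theta$.

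Suppose that the support splits into two nonempty parts with no edge between them, and write $\x=\x'+\x''$ accordingly. Since $Q_{ii}\le\kappa$, we have $|\x'^\top\M\x''|<4\eta^2\norm{\x'}_1\norm{\x''}_1$. Choose $a,a'>0$ so that $\z=a\x'-a'\x''$ is orthogonal to $\x$, and let $Z=a^2\norm{\x'}_1+(a')^2\norm{\x''}_1$. The Cauchy--Schwarz inequality gives $(a+a')^2\norm{\x'}_1\norm{\x''}_1\le Z\norm{\x}_1$. Therefore
\begin{align*}
\z^\top\M\z&=a^2\x'^\top\M\x+(a')^2\x''^\top\M\x-(a+a')^2\x'^\top\M\x''\\
&<-\eta\theta Z+4\eta^2\norm{\x}_1Z\le0,
\end{align*}
a contradiction.
\end{proof}

\begin{theorem}\label{thm:above}
For fixed $\kappa$, $\tau$ and $\theta>1$, problem \eqref{UP} is solvable in polynomial time on $\kappa$-conditioned instances. If $\cond(\A^\top\A)\le\kappa$, an $\varepsilon$-solution can be found in time
\[
\exp\big(O(\kappa\eta^{-2}\log(2\kappa/\eta))\big)\cdot(L+\log(1/\varepsilon))^{O(1)},
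\]
where the implied constants are absolute.
\end{theorem}

\begin{proof}
We have $F(\x)\ge\x^\top\Q\x-2g\norm{\x}_2$, so the origin is optimal if $g\le0$. Otherwise, by \eqref{eq:gain}, additive accuracy $\varepsilon g^2/\kappa$ suffices.

Fix a support of size at most $k$ and a sign pattern. As before, we may confine $\x$ to $[-2\sqrt n,2\sqrt n]^n$. Introduce a variable $\rho\ge0$ with $\rho^2=\norm{\x}_2^2$. The existence of a point with $F(\x)\le t$ in a given box is then the feasibility of $O(k)$ constraints of degree at most two in at most $k+1$ variables. This can be decided in time $k^{O(k)}$ times a fixed polynomial in the bit length \cite{Renegar}. Bisection on $t$, followed by bisection on the box, finds a point of the required accuracy. By \eqref{eq:k}, trying all supports and signs proves the first assertion.

If $\Q\preceq\kappa\I$, each row of $\Q$ has Euclidean norm at most $\kappa$, while each edge has $|Q_{ij}|\ge4\eta^2/\kappa$. So the correlation graph has maximum degree at most $\Delta:=\kappa^4/(16\eta^4)$. A connected set of at most $k$ vertices is the vertex set of a walk of length at most $2k$, and there are at most $n(\Delta+1)^{2k}$ such walks. By Lemma \ref{lem:connected}, these are the only supports that need to be tried.
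\end{proof}

The power $\eta^{-2}$ in this bound is best possible, because the hard instances at $\theta=1$ survive an increase of $\theta$ by order $1/\sqrt n$.

\begin{theorem}\label{thm:eth}
Assume ETH, and fix $\kappa>1$ and $\tau$. There is $\varepsilon>0$ such that, for every $\gamma>0$, no algorithm finds an $\varepsilon$-solution of all instances with $\cond(\A^\top\A)\le\kappa$ and $\theta>1$ in time $\exp(O(\eta^{-2+\gamma}))L^{O(1)}$.
\end{theorem}

\begin{proof}
We may assume $\gamma<1$. Take the instance of Theorem \ref{thm:hard} for $\theta=1$ and an $\ell$-vertex graph, with the corresponding $\varepsilon_0$. It has $n=2R\ell+1=O(\ell)$ columns. Keep $\A$ and $\bb$, write $F_\theta$ for the normalized objective at ratio $\theta$, and choose
\[
\theta:=1+\frac{\varepsilon_0\tau^2}{8\kappa\lceil\sqrt n\,\rceil}.
\]
We have $0\le F_\theta(\x)-F_1(\x)\le2(\theta-1)\sqrt n\norm{\x}_2$. Minimizers of $F_1$ have norm at most $2$, and $|F_1^*|\ge\tau^2/\kappa$ by \eqref{eq:gain}. Hence
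\[
F_1^*\le F_\theta^*\le F_1^*+\tfrac{\varepsilon_0}{2}|F_1^*| .
\]
Since $F_1\le F_\theta$ and $|F_\theta^*|\le|F_1^*|$, an $(\varepsilon_0/2)$-solution for $F_\theta$ is an $\varepsilon_0$-solution for $F_1$. As $\eta^{-2}=O(\ell)$, the supposed algorithm would estimate the maximum cut within $\zeta_0\ell$ in time $2^{O(\ell^{1-\gamma/2})}$, contradicting ETH.
\end{proof}

\section{Concluding Remarks}

We have classified the complexity of $L_1-\tau L_2$ regularized least squares for every bound $\kappa$ on the condition number, every $\tau\in(0,1]$ and every position $\theta$ on the regularization path. The path is easy, then hard, then easy again. At $\theta_*$, the range in which a convex relaxation is always exact and DCA is guaranteed to succeed meets the range of NP-hardness, with no gap between them. Decreasing $\tau$ narrows the hard window, but never closes it when $\kappa>1$.

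The lower bounds are worst-case statements about minimizing the objective. They do not say that the signal is hard to estimate: in the instances of Theorem \ref{thm:hard}, it can be found by solving a linear system.

Two quantitative questions remain. One is whether the logarithm in the exponent of Theorem \ref{thm:above} is necessary. The other is how far the order $256\kappa s$ in \eqref{eq:src} can be reduced before the lower endpoint of the window moves.

\begin{thebibliography}{99}\small
\bibitem{BFM} R. Bassirian, B. Fefferman, K. Marwaha. Quantum Merlin-Arthur and proofs without relative phase. arXiv:2306.13247 (2023).
\bibitem{BT} A. Ben-Tal, M. Teboulle. Hidden convexity in some nonconvex quadratically constrained quadratic programming. Math. Program. 72 (1996).
\bibitem{BRT} P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist. 37 (2009).
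\bibitem{DeVore} R. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity 23 (2007).
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. J. ACM 54 (2007).
\bibitem{EVR} L. El Ghaoui, V. Viallon, T. Rabbani. Safe feature elimination in sparse supervised learning. Pac. J. Optim. 8 (2012).
\bibitem{ELX} E. Esser, Y. Lou, J. Xin. A method for finding structured sparse solutions to nonnegative least squares problems with applications. SIAM J. Imaging Sci. 6 (2013).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer (1988), Section 4.3.
\bibitem{HWY} Y. Hu, H. Wang, X. Yang. $\ell_{1\text{-}2}$ regularization for sparse optimization: consistency and global convergence. arXiv:2603.02682 (2026).
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001).
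\bibitem{KTK} M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20 (1980).
\bibitem{LW} P.-L. Loh, M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. Ann. Statist. 45 (2017).
\bibitem{LY} Y. Lou, M. Yan. Fast L1--L2 minimization via a proximal operator. J. Sci. Comput. 74 (2018).
\bibitem{OY} Y. Ouyang, K. Yates. On the hardness of the $L_1-L_2$ regularization problem. arXiv:2411.03216 (2024).
\bibitem{PY} C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43 (1991).
\bibitem{Renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput. 13 (1992).
\bibitem{WCP} B. Wen, X. Chen, T. K. Pong. A proximal difference-of-convex algorithm with extrapolation. Comput. Optim. Appl. 69 (2018).
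\bibitem{YLHX} P. Yin, Y. Lou, Q. He, J. Xin. Minimization of $\ell_{1-2}$ for compressed sensing. SIAM J. Sci. Comput. 37 (2015).
\bibitem{ZH} C.-H. Zhang, J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. Ann. Statist. 36 (2008).
\end{thebibliography}

\end{document}
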